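# Student's statistic can converge more slowly than the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the errors of the Edgeworth expansions for the mean and for Student's statistic, for i.i.d. observations with all moments finite and at least three possible values. If these errors have exponents $\alpha$ and $\beta$ in the uniform norm, then $1-1/(4\alpha)\le\beta\le\alpha$. The lower bound is attained by every three-point law, and by some bounded law for each finite $\alpha\ge1/2$. For almost every choice of $k\ge3$ atoms, Student's statistic is strictly slower than the mean, whose exponent is $(k-1)/2$. Its exponent is $(3k-2)/8$ in $L^2$ for all $k\ge3$, and $\max\{k/4,(3k-4)/8\}$ in the uniform norm for $3\le k\le12$. For $k\ge13$ we give upper and lower bounds in the uniform norm.

*AMS subject classifications.* Primary 62E20; secondary 60F05, 11J83.

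*Key words and phrases.* Student's statistic, convergence rate, Edgeworth expansion, self-normalized sums, Diophantine approximation.

## 1. Introduction and results

Let $X,X_1,X_2,\dots$ be i.i.d. with $\mathbf EX=0$ and $\mathbf EX^2=1$. Put
$$\overline X=N^{-1}\sum_{i=1}^NX_i,\qquad \hat\sigma^2=N^{-1}\sum_{i=1}^N(X_i-\overline X)^2,\qquad t=\overline X/\hat\sigma,$$
with $t=0$ when $\hat\sigma=0$. Bentkus and Götze (1996) proved that $\sqrt Nt$ obeys the Berry–Esseen bound known for $\sqrt N\,\overline X$. They summarized their results by saying that Student's statistic converges at least as fast as the mean. Their bounds stop at order $N^{-1/2}$. Does the comparison persist when the mean does better than that? It does not.

**Theorem 1.1.** *Let $X$ be the standardization of a variable taking the values $-\sqrt2,\,1,\,2$ with probabilities proportional to $6,\,4\sqrt2,\,\sqrt2$. Then*
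$$\sup_x|\mathbf P\{\sqrt N\,\overline X<x\}-\Phi(x)|=N^{-1+o(1)},\qquad \sup_x|\mathbf P\{\sqrt Nt<x\}-\Phi(x)|=N^{-3/4+o(1)}.$$

To describe the loss in general, assume from now on that **$X$ has all moments and its support contains at least three points**. Let $\Phi_{N,r}$ and $\Psi_{N,r}$ be the formal Edgeworth expansions for $\sqrt N\,\overline X$ and $\sqrt Nt$, up to and including the terms in $N^{-r/2}$. In both, the term in $N^{-1/2}$ is proportional to $\mathbf EX^3$. Write
$$\Delta_{N,r}=\sup_x|\mathbf P\{\sqrt N\,\overline X<x\}-\Phi_{N,r}(x)|,\qquad \delta_{N,r}=\sup_x|\mathbf P\{\sqrt Nt<x\}-\Psi_{N,r}(x)|.$$
Let $\alpha\in[\frac12,\infty]$ be the supremum of those $a$ for which $\Delta_{N,r}=O(N^{-a})$ for all sufficiently large $r$. Define $\beta$ from $\delta_{N,r}$ in the same way.

**Theorem 1.2.** (i) *With the convention $1/\infty=0$,*
$$1-\frac1{4\alpha}\le\beta\le\alpha .$$
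(ii) *The first inequality is an equality for every three-point law. For each $a\in[\frac12,\infty)$ there is a bounded $X$ with $\alpha=a$ and $\beta=1-1/(4a)$.*

Thus studentization never improves the exponent. Since $1-1/(4\alpha)<\alpha$ for $\alpha>\frac12$, it can spoil every finite exponent above $\frac12$.

Our main result gives the loss for a typical finitely supported law. Write
$$\lambda_{N,r}^2=\int_{\mathbf R}\big(\mathbf P\{\sqrt Nt<x\}-\Psi_{N,r}(x)\big)^2dx,\qquad \theta_k=\max\Big\{\frac k4,\frac{3k-4}8\Big\}.$$

**Theorem 1.3.** *Let $k\ge3$. For Lebesgue almost every $(a_1,\dots,a_k)$ the following holds. If $X$ is the standardization of a variable taking the values $a_1,\dots,a_k$ with arbitrary positive probabilities, and $r\ge k$, then*
$$\Delta_{N,r}=N^{-(k-1)/2+o(1)},\qquad \lambda_{N,r}=N^{-(3k-2)/8+o(1)},$$
$$N^{-\theta_k+o(1)}\le\delta_{N,r}\le N^{-\min\{\theta_k,\,k/3\}+o(1)} .$$
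*In particular, $\delta_{N,r}=N^{-\theta_k+o(1)}$ for $3\le k\le12$. When $k=3$, it suffices that $(a_3-a_1)/(a_2-a_1)$ be an irrational algebraic number.*

For $k=3,4,5,6$ the uniform exponents are $1,\frac32,2,\frac52$ for the mean and $\frac34,1,\frac{11}8,\frac74$ for Student's statistic.

For the mean, no $k$-point law has a better exponent than the typical one, since the sum has atoms of size at least $cN^{-(k-1)/2}$. For Student's statistic with $k\ge5$, some laws do.

**Theorem 1.4.** *Let $k\ge5$, and let $X$ be a scalar multiple of a mean-zero variable whose $k$ atoms are, up to signs, the square roots of distinct primes. Then $\delta_{N,r}\le N^{-(k-2)/2+o(1)}$ for $r\ge k$.*

**Remark.** The uniform exponent in Theorem 1.3 remains undetermined for $k\ge13$. The sample has about $N^{(k-1)/2}$ likely compositions. On that scale, the growth rates $k/3$ and $3k/8$ of our two bounds correspond to the classical and the conjectured exponents in the circle problem.

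Hall and Wang (2004) found the exact rate for Student's statistic up to terms of order $N^{-1/2}$, and showed that to this accuracy it agrees with the rate for the suitably normalized sum. Bloznelis and Putter (2003) obtained the remainder $o(N^{-1/2})$ for nonlattice laws. Bentkus, Götze and van Zwet (1997) obtained $O(N^{-1})$ for symmetric statistics under Cramér's condition on the linear part. Hall (1987) gave expansions of all orders for nonsingular laws.

Götze and van Zwet (2005) began the study of discrete data with the uniform law on $\{-1,0,1\}$, where an oscillating term of order $N^{-1/2}$ appears. Angst and Poly (2017) proved multivariate expansions under a weak Cramér condition that generic discrete laws satisfy.

The facts about the mean used here are not new. The exponent $(k-1)/2$ appears in Dolgopyat and Fernando (2023). The relation (2.10) between $\alpha$ and the characteristic function is essentially due to Bobkov (2018). We include their short proofs.

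The mechanism behind our results is as follows. The mean depends on the characteristic function of $(X,X^2)$ along one axis, whereas Student's statistic depends on it in a cone of angle about $N^{-1/2}$ around that axis. The level curves of $t$ are parabolas, and their curvature affects the uniform exponent from $k=5$ on.

## 2. Proofs

**Proof of Theorem 1.1.** Here $\mathbf EX=\mathbf EX^3=0$, so $\Phi_{N,3}$ and $\Psi_{N,3}$ equal $\Phi+O(N^{-1})$. Also $(a_3-a_1)/(a_2-a_1)=\sqrt2$, so Theorem 1.3 applies. The lower bound for the mean comes from atoms of size at least $c/N$. $\square$

Put $\nu=\sqrt N$ and $L=N^\varepsilon$, where $\varepsilon>0$ is fixed and sufficiently small, and let $N$ be large. Constants may depend on the law, on $\varepsilon$ and on other fixed parameters. We write $A\ll B$ for $A\le CB$, and $A\asymp B$ for $A\ll B\ll A$. We write $A\lesssim B$ for $A\ll L^{C}B$ with an exponent $C$ independent of $\varepsilon$. A quantity is *negligible* if, for any prescribed $K$, it is $O(N^{-K})$ once $r$ is large enough. It suffices to prove Theorems 1.3 and 1.4 for large $r$, since the terms of order beyond $k$ are $O(N^{-(k+1)/2})$.

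Let
$$\xi=\nu^{-1}\sum X_i,\qquad \eta=\nu^{-1}\sum(X_i^2-1),\qquad v=v(\eta)=\sqrt{1+\eta/\nu}.$$
We also use $\xi,\eta$ as coordinates in the plane. For $z=(\tau,\sigma)$ put $f(z)=\mathbf Ee^{i(\tau\xi+\sigma\eta)}$. With $\langle y\rangle=\operatorname{dist}(y,2\pi\mathbf Z)$, define
$$\rho(u,s)^2=\mathbf E\big\langle u(X_1-X_2)+s(X_1^2-X_2^2)\big\rangle^2,\qquad \|z\|=\nu\rho(z/\nu).$$
The covariance matrix of $(X,X^2)$ is nonsingular. Hence, for a small $c_0>0$,
$$\|z\pm z'\|\le\|z\|+\|z'\|,\qquad \|z\|\ll|z|,\qquad \|z\|\gg|z|\ \text{ for }|z|\le c_0\nu. \tag{2.1}$$
From $2\pi^{-2}\langle y\rangle^2\le1-\cos y\le\langle y\rangle^2/2$ we get
$$1-\|z\|^2/2\le|f(z)|\le e^{-\|z\|^2/\pi^2},\qquad |f(z+\zeta)-e^{i\vartheta}f(\zeta)|\le\|z\|, \tag{2.2}$$
where $\vartheta=\arg f(z)$. The last bound uses $\mathbf E|e^{i(\tau\xi+\sigma\eta)}-e^{i\vartheta}|^2=2-2|f(z)|$.

Let $q$ be the Edgeworth density of order $r$ for $(\xi,\eta)$, and let $\varphi$ be its Gaussian leading term. Decreasing $c_0$ if necessary, we have [Bhattacharya and Ranga Rao (1986), Section 9]
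$$|f(z)-\hat q(z)|\ll\nu^{-r-1}|z|e^{-c|z|^2}\quad\text{for }|z|\le c_0\nu. \tag{2.3}$$
Let $\mu$ be the law of $(\xi,\eta)$ minus the measure with density $q$.

A *cutoff* is a smooth real function supported in $[-2L,2L]$ whose derivatives of each order, including order zero, are bounded uniformly in $N$. Fix a cutoff $0\le\chi\le1$ equal to $1$ on $[-L,L]$, and set
$$D(x)=\int\chi(\eta)\,\mathbf I\{\xi<xv\}\,d\mu .$$
By Rosenthal's inequality, $\mathbf P\{|\xi|+|\eta|>L/4\}$ is negligible. So is $D(x)$ for $|x|\ge L/2$.

Outside the exponentially unlikely event $\hat\sigma=0$ we have $\sqrt Nt=R/\sqrt{1-R^2/N}$, where $R=\xi/v$. Integrating $q$ over the region $\{\sqrt Nt<x\}$ and expanding in powers of $1/\nu$ gives $\Psi_{N,r}(x)+O(\nu^{-r-1})$. This computation [Bhattacharya and Ghosh (1978)] needs no smoothness of $X$. Therefore
$$\mathbf P\{\sqrt Nt<x\}-\Psi_{N,r}(x)-D\big(x/\sqrt{1+x^2/N}\big)$$
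is uniformly negligible.

If $X$ has finite support, then $|\sqrt Nt|\ll N$, so the range $|x|>L$ contributes negligibly to $\lambda_{N,r}$. Up to constant factors and negligible terms, $\delta_{N,r}$ is thus the uniform norm of $D$ on $[-L,L]$, and in the case of finite support $\lambda_{N,r}$ is its $L^2$ norm there.

For a cutoff $\omega$, write
$$I^\omega_x(z)=\int\omega(\eta)e^{i(\tau xv+\sigma\eta)}d\eta,\qquad w=1+|\tau x|/N .$$

**Lemma 2.1.** (a) *We have $|I_x^\omega(z)|\ll Lw^{-1/2}$. For a sufficiently large constant $C_1$, outside the strip*
$$|\sigma+\tau x/(2\nu)|\le C_1Lw \tag{2.4}$$
*we have $|I_x^\omega(z)|\ll L|\sigma+\tau x/(2\nu)|^{-M}$ for every $M$.*

(b) *Let $\omega,\omega_0$ be cutoffs, let $z'=(\tau',\sigma')$ with $\tau'>0$, and put $\kappa=\tau/\tau'$. The integral $\int I^{\omega_0}_x(z')\overline{I^\omega_x(z)}\,dx$ vanishes if $\tau\le0$. For $\tau>0$ it equals*
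$$\frac{4\pi\nu\kappa}{\tau'}e^{i\sigma'\nu(\kappa^2-1)}\int\omega(\eta)\,v\,\omega_0\big(\kappa^2\eta+\nu(\kappa^2-1)\big)e^{-i(\sigma-\sigma'\kappa^2)\eta}d\eta. \tag{2.5}$$

*Proof.* On the support of $\omega$, the phase has derivative $\sigma+\tau x/(2\nu)+O(L|\tau x|/N)$. Its second derivative has exact order $|\tau x|/N$, and its higher derivatives are $O(|\tau x|/N)$. Van der Corput's second derivative test gives the first bound in (a), and repeated integration by parts gives the second.

For (b), take $\tau'v$ as the variable of integration in $I_x^{\omega_0}(z')$. Fourier inversion gives, for $y>0$,
$$\int I^{\omega_0}_x(z')e^{-i\tau'yx}dx=\frac{4\pi\nu y}{\tau'}\,\omega_0\big(\nu(y^2-1)\big)e^{i\sigma'\nu(y^2-1)},$$
and zero for $y\le0$. Put $y=\kappa v(\eta)$, multiply by $\omega(\eta)e^{-i\sigma\eta}$ and integrate in $\eta$. $\square$

All upper bounds for Student's statistic come from the next lemma. Put $c_1=c_0/2$.

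**Lemma 2.2** (Smoothing). *Let $\nu\le T\le N^C$. For a sufficiently large constant $C_2$, put*
$$\Omega=\{z:\ \|z\|\le L,\ c_1\nu\le\tau\le T,\ |\sigma|\le C_2L\tau/\nu\}.$$
*There is a function $m(z)$ with $|m|\le1$ such that $H(x)=\int_\Omega m(z)\tau^{-1}I^\chi_x(z)\,dz$ satisfies, for large $r$ and $|x|\le L$,*
$$|D(x)|\ll|H(x+2L/T)|+|H(x-2L/T)|+L/T .$$

*Proof.* Let $V$ be a distribution function with an even Schwartz density whose characteristic function $\hat V$ vanishes outside $[-1,1]$. Put
$$D_T(x)=\int\chi(\eta)V(T(xv-\xi))\,d\mu .$$
We have $v\ge\frac12$ on the support of $\chi$. So, up to the negligible error $V(-L)$, the indicator $\mathbf I\{\xi<xv\}$ lies between the two functions $V(T((x\pm2L/T)v-\xi))$. The integrals of these three functions against $\chi q$ differ by $O(L/T)$. Hence
$$D_T(x-2L/T)-CL/T\le D(x)\le D_T(x+2L/T)+CL/T .$$

Now let $|x|\le2L$. Fourier inversion gives
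$$D_T(x)=\frac12\int\chi\,d\mu+\frac1\pi\int_0^T\hat V(\tau/T)\operatorname{Im}h_x(\tau)\frac{d\tau}\tau,$$
where
$$h_x(\tau)=\int\chi e^{i\tau(xv-\xi)}d\mu=\frac1{2\pi}\int I_x^\chi(z)\,\overline{(f-\hat q)(z)}\,d\sigma .$$
The term $\int\chi\,d\mu$ is negligible. By Lemma 2.1(a), we may restrict the last integral to $|\sigma|\ll L(1+\tau/\nu)$.

For $\tau\le c_1\nu$, (2.3) then shows that $h_x(\tau)$ is negligible. Since also $|\operatorname{Im}h_x(\tau)|\ll L\tau$, this range contributes negligibly to $D_T$. For $\tau>c_1\nu$ the function $\hat q$ is negligible, and by (2.2) so is $f$ unless $\|z\|\le L$. Take $m(z)=\hat V(\tau/T)\overline{f(z)}$. $\square$

For the lower bounds we show that an isolated near-period of $|f|$ inside the cone forces $D$ to be large.

**Lemma 2.3.** *Let $z_0=(\tau_0,\sigma_0)$ satisfy*
$$\nu L^4\le\tau_0\le N^C,\qquad|\sigma_0|\le\tau_0/\nu,\qquad\|z_0\|\le L^{-3}.$$
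*Suppose that every $\zeta$ with $\|\zeta\|\le2L$ in the box*
$$|\zeta_1|\le L^2\tau_0/\nu,\qquad|\zeta_2|\le L^2(1+|\sigma_0|/\nu) \tag{2.6}$$
*satisfies $|\zeta|\le c_0\nu$. Then*
$$\|D\|_{L^2[-3,3]}\gg\nu^{1/2}\tau_0^{-3/2},\qquad \sup_{|x|\le3}|D(x)|\gtrsim\tau_0^{-1}(1+|\sigma_0|/\nu)^{-1/2}.$$

*Proof.* Fix a smooth, nonzero $\chi_0\ge0$ supported in $[-1,1]$. Put $g(x)=I_x^{\chi_0}(z_0)$ and $x_0=-2\nu\sigma_0/\tau_0\in[-2,2]$. The function $\chi(\eta)g(\xi/v)$ is a Schwartz function on the plane, so
$$J:=\int g\,dD=\int\chi(\eta)g(\xi/v)\,d\mu=\frac1{4\pi^2}\int(f-\hat q)(z)\,\Gamma(z)\,dz, \tag{2.7}$$
where $\Gamma(z)=\int g(x)\overline{I^{v\chi}_x(z)}\,dx$. Thus $\Gamma$ is given by (2.5) with $\omega=v\chi$, $\omega_0=\chi_0$ and $z'=z_0$.

By (2.5), $\Gamma$ vanishes unless $|\kappa-1|\ll L/\nu$, and
$$|\Gamma(z)|\ll(\nu/\tau_0)(1+|\sigma-\sigma_0\kappa^2|)^{-M}.$$
In (2.7) we may therefore assume that $\zeta=z-z_0$ lies in the box (2.6), and we may drop $\hat q$. By (2.2) we may also assume $\|z\|\le L$, so that $\|\zeta\|\le2L$. The hypothesis and (2.1) now reduce the integral to a disc $|\zeta|\le CL$.

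On this disc,
$$\nu(\kappa^2-1)\ll L^{-3},\qquad \sigma_0\nu(\kappa^2-1)=-x_0\zeta_1+O(L^2/\tau_0),\qquad\sigma-\sigma_0\kappa^2=\zeta_2+O(L/\nu).$$
Using (2.5), (2.2) and (2.3), we obtain
$$\Gamma(z)=\frac{4\pi\nu}{\tau_0}\Big(\int\chi_0(\eta)e^{-i(x_0\zeta_1+\eta\zeta_2)}d\eta+O(L^{-3})\Big),\qquad f(z)=e^{i\vartheta}\hat\varphi(\zeta)+O(L^{-3}),$$
with $\vartheta=\arg f(z_0)$. The disc has area $O(L^2)$. Fourier inversion thus gives
$$J=\frac{4\pi\nu}{\tau_0}\Big(e^{i\vartheta}\int\chi_0(\eta)\varphi(x_0,\eta)\,d\eta+O(L^{-1})\Big),\qquad\text{so}\quad|J|\gg\nu/\tau_0. \tag{2.8}$$

On the other hand, $J=-\int g'D\,dx$ and $g'(x)=i\tau_0I^{v\chi_0}_x(z_0)$. Formula (2.5) with $\kappa=1$ gives $\|g'\|_2^2\ll\nu\tau_0$. By Lemma 2.1(a), the integral of $|g'|$ is negligible outside the interval
$$|x-x_0|\le CL(\nu/\tau_0)(1+|\sigma_0|/\nu), \tag{2.9}$$
which is contained in $[-3,3]$. By (2.8) and the Cauchy–Schwarz inequality, the $L^2$ norm of $D$ on this interval is $\gg\nu^{1/2}\tau_0^{-3/2}$. Dividing by the square root of the length of the interval gives the second assertion. $\square$

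**Proof of Theorem 1.2(i).** Let $\gamma\in[0,\infty]$ be the infimum of those $g>0$ for which $\rho(u,0)\ge u^{-g}$ for all large $u$. If $g>\gamma$, then $X$ is nonlattice and $\rho(u,0)\gg u^{-g}$ for $u\ge c_1$. If $0<g<\gamma$, there are $u_n\to\infty$ with $\rho(u_n,0)<u_n^{-g}$. We first check that
$$\alpha=\frac12+\frac1{2\gamma}. \tag{2.10}$$

For $g>\gamma$, (2.2) shows that $f(\tau,0)$ is negligible on $c_1\nu\le\tau\le\nu(\nu/L)^{1/g}$. Esseen's smoothing inequality and (2.3) give $\Delta_{N,r}\lesssim\nu^{-1-1/g}$.

For $g<\gamma$, take $N=\lfloor u_n^{2g}\rfloor$ and $\tau=\nu u_n$. Then $|f(\tau,0)|\ge\frac12$, while $\hat q(\tau,0)$ is negligible. Integration by parts gives $|f(\tau,0)-\hat q(\tau,0)|\ll\tau L\Delta_{N,r}+o(1)$. Hence $\Delta_{N,r}\gtrsim\nu^{-1-1/g}$ along this sequence, and (2.10) follows.

The lower bound in the theorem now reads
$$\beta\ge\frac12+\frac1{2(1+\gamma)}. \tag{2.11}$$
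For $\gamma=\infty$ this follows from the Berry–Esseen bound of Bentkus and Götze (1996). Otherwise take $g>\gamma$ and $T=\nu^{1+1/(1+g)}L^{-2}$ in Lemma 2.2. If $z\in\Omega$ and $u=\tau/\nu$, then $\nu u^{-g}\ge L^2u$. Hence
$$\|z\|\ge\|(\tau,0)\|-\|(0,\sigma)\|\ge cL^2u-CLu>L,$$
a contradiction. So $\Omega$ is empty and $|D|\ll L/T$, which proves (2.11).

For the upper bound we may assume $\gamma>0$. If $\gamma<\infty$, choose $g<\gamma<g'$ so close together that $1/g-1<1/g'$. If $\gamma=\infty$, choose any $g>1$. Let $N$ be the largest integer with $\nu L^3\le u_n^g$, and put $z_0=(\nu u_n,0)$. Then $\|z_0\|\le L^{-3}$ and $L^4\le u_n\lesssim\nu^{1/g}$.

Let $\zeta$ lie in the box (2.6) with $\|\zeta\|\le2L$. Then
$$\|(\zeta_1,0)\|\ll L^2,\qquad|\zeta_1|/\nu\lesssim\nu^{1/g-1}.$$
These bounds exclude $|\zeta_1|\ge c_1\nu$. For $\gamma=\infty$ the second bound does so directly. For $\gamma<\infty$ the first would give $|\zeta_1|/\nu\gtrsim\nu^{1/g'}$, contradicting the second. Hence $|\zeta|\le c_0\nu$, and Lemma 2.3 yields $\sup|D|\gtrsim\nu^{-1-1/g}$ along the sequence. Letting $g\uparrow\gamma$ gives $\beta\le\alpha$. $\square$

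**Proof of Theorem 1.2(ii).** Suppose that for some $g,c>0$ there are $u_n\to\infty$ and $s_n$ with
$$|s_n|\ll u_n^{-g},\qquad\rho(u_n,s_n)\ll u_n^{-1-g-c}. \tag{2.12}$$
Choose $N$ so that $\nu\asymp u_n^{1+g}$ and $\nu|s_n|\le u_n$, and put $z_0=\nu(u_n,s_n)$. Then $\|z_0\|\le L^{-3}$, and the whole box (2.6) lies in $|\zeta|\le c_0\nu$. Lemma 2.3 gives $\sup|D|\gtrsim(\nu u_n)^{-1}$. Therefore
$$\beta\le\frac12+\frac1{2(1+g)}. \tag{2.13}$$

Let $X$ have three atoms $a_1,a_2,a_3$. Then $\gamma$ is the Diophantine type of $(a_3-a_1)/(a_2-a_1)$, that is, its irrationality exponent minus one, with $\gamma=\infty$ for a rational ratio. This type takes every value in $[1,\infty]$.

Let $g<\gamma$ and $\rho(u_n,0)<u_n^{-g}$. The linear map
$$(u,s)\mapsto\big(u(a_j-a_1)+s(a_j^2-a_1^2)\big)_{j=2,3}$$
is invertible, so $\rho$ has a zero within $O(u_n^{-g})$ of $(u_n,0)$. Thus (2.12) holds for every $g<\gamma$, and (2.11) is an equality. This also settles $a\in[\frac12,1]$.

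For $a>1$, put $g=1/(2a-1)\in(0,1)$. Let $u_1$ be large, and set
$$u_{n+1}=e^{u_n},\qquad s_n=u_n^{-g},\qquad\ell_n=u_n^{-3},\qquad\ell_0=1.$$
Let $y_n(m)$ be the nonnegative root of $u_ny+s_ny^2=2\pi m$. Put $Y_0=0$. Given $Y_0,\dots,Y_{n-1}$, choose $Y_n$ uniformly among the points $y_n(m)$, $m\in\mathbf Z$, that lie in $[Y_{n-1},Y_{n-1}+\ell_{n-1}]$. The admissible $m$ are $M\asymp u_n\ell_{n-1}$ consecutive integers.

The limit $Y=\lim Y_n$ lies in $[0,2]$, and $0\le Y-Y_n\le2\ell_n$. Let $X$ be its standardization. Neither $\gamma$ nor the existence of a sequence satisfying (2.12) is affected by standardization, so we compute $\rho$ for $Y$. We have $\rho(u_n,s_n)\ll u_n\ell_n=u_n^{-2}$, so (2.13) holds. In view of (2.11) and (2.10), it remains only to prove $\gamma\le g$.

On the relevant range, $y_n'\asymp u_n^{-1}$ and $-y_n''\asymp s_nu_n^{-3}$. For an integer $1\le h\le M/4$, let $d_m$ be either the first or the second difference of $y_n$ with step $h$. Condition on $Y_{n-1}$ and on the independent copy of $Y$ in the definition of $\rho$, and apply the triangle inequality for $m$ in the middle half of its range. This gives
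$$\rho(u,0)\ge c\min_m\langle ud_m\rangle-2u\ell_n, \tag{2.14}$$
where the minimum is over all differences with nodes in an admissible range. Fix a small constant $c'$ and a much smaller constant $c''$.

If $u_{n-1}^{3/(1+g)}\le u\le c''u_n$, use first differences with $h\asymp c'\min\{u_n/u,\,u_n\ell_{n-1}\}$. Then $u|d_m|<\pi$ and $u|d_m|\asymp\min\{1,u\ell_{n-1}\}\ge u^{-g}$.

If $c''u_n\le u\le u_n^{3/(1+g)}$, use second differences with $h\asymp c'\min\{(u_n^3/(us_n))^{1/2},\,u_n\ell_{n-1}\}$. Then $u|d_m|<\pi$ and
$$u|d_m|\asymp\min\{1,\,us_n\ell_{n-1}^2/u_n\}\gg u^{-g}(\log u)^{-6}.$$

In both cases $u\ell_n=o(u|d_m|)$. These ranges cover all large $u$, so (2.14) gives $\gamma\le g$. $\square$

We turn to finitely supported laws. For distinct $a_1,\dots,a_k$, put
$$\rho_a(u,s)=\max_{i,j}\big\langle u(a_i-a_j)+s(a_i^2-a_j^2)\big\rangle .$$
Then $\rho\asymp\rho_a$ for any law with these atoms. Call $a$ *typical* if there is a constant $C$ with the following property. For each $\varepsilon'>0$, all sufficiently small $d>0$, and all $b,Q$ with $d\le b\le Q$ and $Qbd^{k-3}\le d^{\varepsilon'}$,
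$$|u|\le Q,\quad|s|\le b,\quad\rho_a(u,s)\le d\quad\Longrightarrow\quad|u|+|s|\le Cd. \tag{2.15}$$
Since $b\le Q$, an affine change of the atoms alters the box in (2.15) only by constant factors. Typicality is therefore preserved by standardization.

We shall use the following theorem of Schmidt (1970), which is Roth's theorem when $n=1$. If $1,b_1,\dots,b_n$ are real algebraic numbers that are linearly independent over $\mathbf Q$, then for every $\varepsilon>0$ and all integers $m\ne0$,
$$\max_l\operatorname{dist}(mb_l,\mathbf Z)\gg|m|^{-1/n-\varepsilon}. \tag{2.16}$$

**Lemma 2.4.** *Almost every $a\in\mathbf R^k$ is typical. If $k=3$ and $(a_3-a_1)/(a_2-a_1)$ is an irrational algebraic number, then $a$ is typical.*

*Proof.* Restrict $a$ to the set where $|a_j|\le M$ and $|a_i-a_j|\ge1/M$ for $i\ne j$. Suppose that (2.15) fails with a large $C=C(M)$, and put $P(y)=uy+sy^2$. As $P'$ is affine, $|P'(a_j)|\gg|u|+|s|$ for all but at most one $j$. After relabelling, this holds for all $j\ge4$.

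For $j=2,3$, let $2\pi m_j$ be the multiple of $2\pi$ nearest to $P(a_j)-P(a_1)$. Let $\widetilde P$ be the polynomial of degree at most two with values $0,2\pi m_2,2\pi m_3$ at $a_1,a_2,a_3$. Its coefficients differ by $O(d)$ from those of $P-P(a_1)$. Hence $m=(m_2,m_3)$ satisfies $0<|m|\asymp|u|+|s|\ll Q$, and
$$|m_2(a_3-a_1)-m_3(a_2-a_1)|\ll b, \tag{2.17}$$
$$\langle\widetilde P(a_j)\rangle\ll d,\qquad|\widetilde P'(a_j)|\gg|m|\qquad(j\ge4). \tag{2.18}$$

For fixed $m$, condition (2.17) confines $(a_1,a_2,a_3)$ to a set of measure $O(b/|m|)$. Given these three points, $\widetilde P$ is fixed, and (2.18) confines each remaining $a_j$ to $O(|m|)$ intervals of length $O(d/|m|)$. Summing over $m$, we find that the exceptional set has measure $O(Qbd^{k-3})=O(d^{\varepsilon'})$.

It suffices to consider $d,b,Q$ that are powers of two. For each $d$ there are $O(\log^2(1/d))$ such pairs $(b,Q)$, so the Borel–Cantelli lemma gives the first assertion.

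In the algebraic case, (2.16) and (2.17) give $Qb\gg Q^{-\varepsilon'/2}\ge d^{\varepsilon'/2}$, because $Q\le1/d$. For small $d$ this contradicts $Qb\le d^{\varepsilon'}$. $\square$

**Lemma 2.5.** *Let the atoms of $X$ be typical, and let $A\ge B\ge1$ with $AB\le\nu^{k-1}$. Put*
$$\Pi(A,B)=\{z:\ |\tau|\le L^2+AL^{-k-2},\ |\sigma|\le L^2+BL^{-k-2}\}.$$
(a) *Every $z\in\Pi(A,B)$ with $\|z\|\le2L$ satisfies $|z|\ll L$.*

(b) *Every translate of $[0,A]\times[0,B]$ meets $\{\|z\|\le L\}$ in a set of area $\lesssim1$.*

*Proof.* For (a), apply (2.15) to $z/\nu$, with $d=CL/\nu$ and with $\nu Q,\nu b$ equal to the half-sides of $\Pi(A,B)$. Then $Qbd^{k-3}\ll L^{-3}=o(d^\varepsilon)$, as required.

For (b), cut the translate into $O(L^{2k+4})$ boxes whose difference sets lie in $\Pi(A,B)$. By (a), the part of $\{\|z\|\le L\}$ in each of these boxes has diameter $O(L)$. $\square$

**Proof of Theorem 1.3.** By Lemma 2.4 we may assume that the atoms are typical. Put $\Lambda=\nu^{k/2}$, and note that
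$$N^{-\theta_k}=\min\{\Lambda^{-1},\nu\Lambda^{-3/2}\},\qquad N^{-(3k-2)/8}=\nu^{1/2}\Lambda^{-3/2}.$$

*The mean.* Apply Lemma 2.5(a) with $A=\nu^{k-1}$ and $B=1$. It shows that $f(\tau,0)$ is negligible for $c_1\nu\le\tau\le\nu^{k-1}L^{-k-2}$. Esseen's inequality gives $\Delta_{N,r}\lesssim\nu^{1-k}$. Conversely, the largest multinomial probability is $\gg\nu^{1-k}$.

*The lower bounds.* Map $z$ to the vector
$$\nu^{-1}\big(\tau(a_j-a_1)+\sigma(a_j^2-a_1^2)\big)_{j=2}^k\in\mathbf R^{k-1}.$$
Take the image of the box $|\tau|\le\Lambda L^{4k}$, $|\sigma|\le\Lambda L^{-k-2}/\nu$, and add a ball of radius $c/(\nu L^3)$. The resulting symmetric convex body has volume
$$\gg\nu^{k-1}L^{3k-2}\cdot\nu^{-2}\cdot(\nu L^3)^{3-k}=L^7.$$
By Minkowski's theorem it contains a nonzero point of $2\pi\mathbf Z^{k-1}$. So the box contains a point $z_0$ with $\|z_0\|\le L^{-3}$ and $|z_0|\gg\nu$.

By Lemma 2.5(a), $z_0\notin\Pi(\Lambda,\Lambda/\nu)$. Replacing $z_0$ by $-z_0$ if necessary, we get
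$$\Lambda L^{-k-2}<\tau_0\le\Lambda L^{4k},\qquad|\sigma_0|\le\min\{\tau_0,\Lambda\}/\nu .$$
The box (2.6) lies inside $\Pi(\Lambda,\Lambda/\nu)$, so Lemma 2.3 applies. For all large $N$ it yields
$$\|D\|_{L^2[-3,3]}\gtrsim\nu^{1/2}\Lambda^{-3/2},\qquad\sup|D|\gtrsim\Lambda^{-1}(1+\Lambda/N)^{-1/2}\asymp N^{-\theta_k}.$$

For the upper bounds, split $\Omega$ into $O(\log N)$ parts $\Omega_U$ on which $U\le\tau<2U$. Let $H_U$ be the corresponding part of $H$ in Lemma 2.2.

*The uniform upper bound.* Take $T=N^\theta$ with $\theta=\min\{\theta_k,k/3\}$. Fix $|x|\le2L$ and put
$$y=\max\{|x|,\nu^{2-k}\},\qquad A=\Lambda y^{-1/2},\qquad B=Ay/\nu .$$
Then $A\ge B\ge1$ and $AB=\nu^{k-1}$. Since $T\le\nu^k$, we have $w\asymp1+Uy/N$ on $\Omega_U$.

Only the strip (2.4) contributes more than negligibly to $H_U(x)$. Its points with $0\le\tau\le AL^{-k-3}$ lie in $\Pi(A,B)$, and so are not in $\Omega$. We may therefore assume $U\gtrsim A$.

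The slope of the strip is at most $B/A$ in absolute value. Its part over $[U,2U]$ is thus covered by $\lesssim(U/A)(1+w/B)$ boxes of size $A\times B$. Lemmas 2.1(a) and 2.5(b) give
$$|H_U(x)|\lesssim\frac1{U\sqrt w}\cdot\frac UA\Big(1+\frac wB\Big)=\frac1{A\sqrt w}+\frac{\sqrt w}{AB}.$$
As $w\gtrsim\max\{1,Ay/N\}$, the first term is
$$\lesssim\min\{y^{1/2}\Lambda^{-1},\,y^{1/4}\nu\Lambda^{-3/2}\}\lesssim N^{-\theta_k}.$$
As $w\lesssim1+T/N$, the second term is
$$\lesssim N^{-(k-1)/2}+N^{(\theta-k)/2}\ll N^{-\theta},$$
where we used $\theta\le k/3\le(k-1)/2$. Lemma 2.2 now gives $\sup|D|\lesssim N^{-\theta}$.

*The $L^2$ upper bound.* Take $T=N^{(3k-2)/8}$. By Lemma 2.5(a) with $A=\Lambda$ and $B=\Lambda/\nu$, the set $\Omega_U$ is empty unless $U\gtrsim\Lambda$. By Lemma 2.5(b), its area is $\lesssim(U/\Lambda)^2$.

For $z,z'\in\Omega_U$, formula (2.5) gives
$$\Big|\int I^\chi_x(z')\overline{I^\chi_x(z)}\,dx\Big|\ll\frac{\nu L}U\big(1+|\sigma-\sigma'\tau^2/\tau'^2|\big)^{-M}.$$
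For fixed $z'$, this is negligible unless $z$ lies within vertical distance $L$ of the parabola $\sigma=\sigma'\tau^2/\tau'^2$. Over $[U,2U]$ the parabola has slope $O(L/\nu)$. Its neighbourhood is therefore covered by $\lesssim U/\Lambda$ boxes of size $\Lambda\times\Lambda/\nu$, and meets $\Omega_U$ in area $\lesssim U/\Lambda$. Consequently,
$$\int_{\mathbf R}|H_U(x)|^2dx\lesssim\frac1{U^2}\cdot\frac\nu U\cdot\Big(\frac U\Lambda\Big)^2\cdot\frac U\Lambda=\frac\nu{\Lambda^3}=T^{-2}.$$
Lemma 2.2 gives $\|D\|_{L^2[-L,L]}\lesssim1/T$. Since $\varepsilon$ is arbitrarily small, the theorem follows. $\square$

**Proof of Theorem 1.4.** Let $a_1,\dots,a_k$ be the signed square roots. Choose $k-2$ linearly independent integer vectors $n^{(l)}$ orthogonal to both $(1,\dots,1)$ and $(a_1^2,\dots,a_k^2)$. The numbers $b_l=\sum_jn_j^{(l)}a_j$ are algebraic. They are linearly independent over $\mathbf Q$, because the $a_j$ are.

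A point $z\in\Omega$ gives, after rescaling, a pair $(u,s)$ with $u\asymp\tau/\nu\gg1$ and $\rho_a(u,s)\ll L/\nu$. Forming the combinations with coefficients $n^{(l)}$ eliminates $s$ and leaves $\langle ub_l\rangle\ll L/\nu$ for all $l$. The integer $m$ nearest to $ub_1/(2\pi)$ therefore satisfies $0<|m|\asymp u$ and
$$\operatorname{dist}(mb_l/b_1,\mathbf Z)\ll L/\nu\qquad(2\le l\le k-2).$$
By (2.16) with $n=k-3$, we get $u\gtrsim\nu^{k-3}$, that is, $\tau\gtrsim\nu^{k-2}$. Hence $\Omega$ is empty for $T=\nu^{k-2}L^{-C}$ with a suitable $C=C(k)$, and Lemma 2.2 gives the result. $\square$
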